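# A short proof that the replicator dynamics need not lead to correlated equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viossat (2007) exhibited symmetric $4\times4$ games in which the single-population replicator dynamics eliminates, from an open set of initial conditions, the only strategy used in correlated equilibrium. We derive both the uniqueness of the equilibrium and the elimination from one linear identity between the gains from two deviations. The proof is self-contained, covers the same family of games and the same sets of initial conditions, and gives an explicit rate.

*JEL classification:* C73

*Keywords:* Replicator dynamics; Correlated equilibrium; Rock-Paper-Scissors

## 1. Introduction

Several adaptive procedures bring the empirical distribution of play close to the set of correlated equilibria (Hart, 2005). The replicator dynamics may instead discard every strategy that these equilibria use. Viossat (2007) proved this by adding a fourth strategy to an outward cycling Rock-Paper-Scissors (RPS) game. The new strategy earns $\alpha>0$ more than the uniform mixture of the other three, and it is the only one used in correlated equilibrium. Yet, for small $\alpha$, it dies out exponentially fast from a large open set of initial conditions.

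The original proof consists of two separate arguments. For the equilibrium, it shows through a cycle of six inequalities that RPS games have a unique correlated equilibrium, and reduces the larger game to this case by conditioning. For the dynamics, it projects solutions onto time-changed solutions of the RPS game, transfers a Lyapunov function, and perturbs the case $\alpha=0$ by a compactness argument. Viossat (2008a) obtains local stability of the attracting cycle in another way, which also applies to other dynamics. That proof relies on the criterion of Hofbauer (1994) for heteroclinic cycles, and takes uniqueness of the equilibrium from the earlier paper.

This note replaces both arguments by one computation. We compare the deviation "play strategy 4" with the deviation "play the RPS strategy that beats yours." Their gains satisfy a linear identity. At a correlated equilibrium, this identity gives uniqueness at once. At a product distribution, it gives the growth rate of strategy 4, from which that of the Lyapunov function follows. The three-strategy game is never solved, and no projection, change of time, compactness argument or stability criterion is needed.

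The games, the functions $V$ and $W$ below, and the plan of bounding two growth rates on a sublevel set of $W$ are Viossat's. Proving that a strategy is unused by combining incentive constraints is the method of Nau and McCardle (1990). Our contribution is the particular identity and its use for both halves of the theorem.

Section 2 fixes the notation. Section 3 proves the identity and the uniqueness of the equilibrium. Section 4 computes the growth rates, and Section 5 proves elimination. Section 6 contains some remarks.

## 2. Notations and basic definitions

Let $\mathbf U=(u_{ij})$ be the payoff matrix of a symmetric two-player game with strategies $1,\dots,4$. The simplex of mixed strategies is denoted by $S_4$ and its vertices by $\mathbf e_1,\dots,\mathbf e_4$. The replicator dynamics (Taylor and Jonker, 1978) is

$$\dot x_i=x_i\big[(\mathbf{Ux})_i-\mathbf x\cdot\mathbf{Ux}\big].\tag{1}$$

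Along a solution, each coordinate is either always positive or always zero. Strategy $i$ is *eliminated* if $x_i(t)\to0$ as $t\to+\infty$.

For a probability distribution $\mu$ on pairs of strategies, let $\mu^T(i,j)=\mu(j,i)$, and call $\mu$ *symmetric* if $\mu=\mu^T$. An example is $\mathbf x\otimes\mathbf x$, which gives probability $x_ix_j$ to $(i,j)$. The incentive constraints of player 1 are

$$\sum_j\mu(i,j)\,(u_{kj}-u_{ij})\le0\qquad\text{for all } i,k.\tag{2}$$

Those of player 2 are the same inequalities for $\mu^T$. Thus $\mu$ is a *correlated equilibrium* (Aumann, 1974) if both $\mu$ and $\mu^T$ satisfy (2).

## 3. A family of 4 × 4 games

Fix $0<\epsilon<1$ and $\alpha>0$, and put $c=(1-\epsilon)/3$. The games of Viossat (2007) are given by

$$\mathbf U=\begin{pmatrix}0&-1&\epsilon&-\alpha\\ \epsilon&0&-1&-\alpha\\ -1&\epsilon&0&-\alpha\\ \alpha-c&\alpha-c&\alpha-c&0\end{pmatrix}.\tag{3}$$

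From now on, $i$ ranges over $\{1,2,3\}$, with $i\pm1$ taken modulo 3, and $j$ ranges over $\{1,2,3,4\}$. For a distribution $\mu$, define

$$A=\sum_{i,j}\mu(i,j)(u_{4j}-u_{ij}),\qquad B=\sum_{i,j}\mu(i,j)(u_{i+1,j}-u_{ij}),$$

$$s=\sum_{i,j}\mu(i,j),\qquad D=\sum_i\big[\mu(i,i)-\mu(i,i+1)\big].$$

Here $A$ is the gain of player 1 from replacing each RPS strategy by 4, and $B$ is her gain from replacing each RPS strategy $i$ by $i+1$. The number $s$ is the probability that she plays an RPS strategy.

**Lemma 3.1.** *For every symmetric $\mu$,*

$$A=\alpha s-cD\qquad\text{and}\qquad B=\epsilon D.\tag{4}$$

**Proof.** The following entries are read from (3):

$$\begin{array}{c|cccc} j & i & i+1 & i-1 & 4\\ \hline u_{4j}-u_{ij}-\alpha & -c & 1-c & -\epsilon-c & 0\\ u_{i+1,j}-u_{ij} & \epsilon & 1 & -1-\epsilon & 0\end{array}$$

By symmetry, $\sum_i\mu(i,i+1)=\sum_i\mu(i,i-1)$, so the two middle columns have the same total weight. Their entries add up to $1-\epsilon-2c=c$ in the first row and to $-\epsilon$ in the second. Hence $A-\alpha s=-cD$ and $B=\epsilon D$. □

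**Proposition 1** (Viossat, 2007, Proposition 3). *For all $0<\epsilon<1$ and $\alpha>0$, the only correlated equilibrium of (3) is $\mathbf e_4\otimes\mathbf e_4$.*

**Proof.** This distribution is a correlated equilibrium because $u_{i4}<u_{44}$. Conversely, let $\mu$ be a correlated equilibrium. The symmetric distribution $\nu=(\mu+\mu^T)/2$ satisfies (2), so $A\le0$ and $B\le0$ at $\nu$. By (4),

$$\alpha s=A+\frac c\epsilon B\le0.\tag{5}$$

Thus $s=0$. Being symmetric, $\nu$ is then concentrated on $(4,4)$, and so is $\mu\le2\nu$. □

## 4. Two growth rates

We now evaluate $A$, $s$ and $D$ at $\mu=\mathbf x\otimes\mathbf x$. This gives

$$A=(\mathbf{Ux})_4-\mathbf x\cdot\mathbf{Ux},\qquad s=1-x_4,\qquad D=\sum_i(x_i^2-x_ix_{i+1}).$$

For $\mathbf x\ne\mathbf e_4$, let $V(\mathbf x)=(x_1x_2x_3)^{1/3}/s$.

**Lemma 4.1.** *In game (3), every solution of (1) with $\mathbf x(0)\neq\mathbf e_4$ satisfies*

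$$\dot x_4=(\alpha s-cD)\,x_4\qquad\text{and}\qquad \dot V=-\frac{cD}{s}\,V.\tag{6}$$

**Proof.** The first equation is $\dot x_4=Ax_4$ combined with (4). The second is trivial if $x_1x_2x_3=0$, so assume that $x_1x_2x_3>0$. The fourth row of $\mathbf U$ exceeds the average of the other three by $\alpha$ in every column. The growth rates $\dot x_i/x_i$ of the RPS strategies therefore have average $A-\alpha$. Since $\dot s=-Ax_4$,

$$\frac{\dot V}{V}=A-\alpha+\frac{Ax_4}{s}=\frac As-\alpha=-\frac{cD}{s}.\qquad\square$$

## 5. Main result

Following Viossat (2007), put $W(\mathbf x)=\max\{x_4,3V(\mathbf x)\}$ for $\mathbf x\neq\mathbf e_4$, put $W(\mathbf e_4)=1$, and let

$$K_\delta=\{\mathbf x\in S_4: W(\mathbf x)\le\delta\},\qquad \Gamma=\{\mathbf x\in S_4: x_4=0,\ x_1x_2x_3=0\}.$$

The next statement is his Proposition 4, with an explicit constant.

**Proposition 2.** *Let $0<\epsilon<1$, $0<\delta<1$ and $\gamma=(1-\epsilon)(1-\delta)^4/24$. In game (3) with $0<\alpha<\gamma$, every solution of (1) starting in $K_\delta$ satisfies*

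$$W(\mathbf x(t))\le W(\mathbf x(0))\,e^{-\gamma t}\qquad\text{for all }t\ge0.\tag{7}$$

*In particular, the solution converges to $\Gamma$ and strategy 4 is eliminated.*

**Proof.** Let $\mathbf x\in K_\delta$. Since $D$ and $W$ are symmetric in $x_1,x_2,x_3$, we may suppose that $x_3$ is the smallest of these. Then $x_3\le(x_1x_2x_3)^{1/3}=sV$, so $s-3x_3\ge s(1-3V)\ge(1-\delta)^2$. Completing the square gives

$$4D=(s-3x_3)^2+3(x_1-x_2)^2\ge(1-\delta)^4.$$

Thus

$$cD\ge2\gamma>\alpha+\gamma\qquad\text{on }K_\delta.\tag{8}$$

Now take a solution starting in $K_\delta$. Let $T\in\,]0,+\infty]$ be the first time at which $cD\le\alpha+\gamma$. Before $T$, (6) and $s\le1$ give $\dot x_4\le-\gamma x_4$ and $\dot V\le-\gamma V$. So (7) holds on $[0,T[$, and the solution stays in $K_\delta$ during this interval. If $T$ were finite, (8) and continuity of $D$ would give $cD\ge2\gamma$ at time $T$, a contradiction. Hence $T=+\infty$.

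The last assertion follows from $x_4\le W$ and $\min_i x_i\le W/3$. □

The set $K_\delta$ contains the nonempty open subset of $S_4$ on which $x_4<\delta$ and $3V<\delta$. Together, Propositions 1 and 2 therefore prove the theorem: for $0<\alpha<\gamma$, the only strategy used in correlated equilibrium is eliminated from an open set of initial conditions.

## 6. Discussion

(1) The sign of $D$ explains the result. In a symmetric correlated equilibrium, the deviation $i\mapsto i+1$ forces $D\le0$, and strategy 4 then gains at least $\alpha s$. Under independent play, $D=\frac12\sum_i(x_i-x_{i+1})^2\ge0$. As the population cycles outwards, $D$ stays away from zero, and the loss $cD$ outweighs the bonus $\alpha s$.

(2) After normalization, (5) describes a dual vector in the sense of Myerson (1997): keep strategy 4, and replace $i$ by 4 or by $i+1$ with odds $\epsilon:c$. Once uniqueness is known, the existence of some such certificate follows from Nau and McCardle (1990). Here it is written down, so no duality theorem is used.

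(3) Other ingredients are also borrowed. Symmetrization appears in footnote 2 of Viossat (2007). The two equations in (6) correspond to his equations (15), stated there for $\alpha=0$, and (18); only their derivation is new. Comparing a strategy with a geometric mean of others is the usual device for studying dominated strategies (Akin, 1980; Samuelson and Zhang, 1992).

(4) Viossat (2008a) showed that the phenomenon occurs on an open set of games, using the openness of the set of games with a unique correlated equilibrium (Viossat, 2008b). For the replicator dynamics, the proof above gives this directly. Change each entry of $\mathbf U$ by at most $\eta$, where

$$2\eta(1+c/\epsilon)<\alpha\qquad\text{and}\qquad\alpha+2\eta<\gamma.$$

Then $(4,4)$ remains a strict Nash equilibrium, and $A$ and $B$ change by at most $2\eta s$. So (5) becomes $[\alpha-2\eta(1+c/\epsilon)]s\le0$, and Proposition 1 persists. Each growth rate in (6) is a difference of two weighted averages of payoffs, so it changes by at most $2\eta$. The proof of (7) then applies with the threshold $\alpha+\gamma+2\eta<2\gamma$ in place of $\alpha+\gamma$.

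(5) The failure of time-averages can be quantified. Along the solutions of Proposition 2, $B=\epsilon D\ge\epsilon(1-\delta)^4/4$ at all times $t\ge0$. Since $B$ is linear in $\mu$, every weighted time-average of $\mathbf x(t)\otimes\mathbf x(t)$ violates one of the three incentive constraints $i\mapsto i+1$ by at least $\epsilon(1-\delta)^4/12$.
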